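# How Far Can a Partial Latin Square Be Extended?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $m$ cells of an $n\times n$ partial latin square are filled. How many cells may have to stay empty, however well the square is extended? For $m<n$ the answer is zero, by Smetaniuk's proof of the Evans conjecture. We find the exact answer for all $m\le\varepsilon n^2$, where $\varepsilon>0$ is an absolute constant. In this range it is twice the worst-case number of entries that must be erased to make the square completable. When $m/n\to\infty$ and $m=o(n^2)$, it is asymptotic to $\frac{4}{3\sqrt3}m^{3/2}/n$. We also show that a square with $n^2/2-j$ entries, $j>0$, always admits $3j-O(j^2/n^2)$ further entries, and that the order of this error term is best possible.

## 1 Motivation

### 1.1 Routers with Existing Traffic

A *partial latin square* (PLS) of order $n$ is an $n\times n$ array in which some cells carry one of $n$ colors, with no color repeated in a row or column. It is a *latin square* (LS) if no cell is empty. A PLS is *completable* if it extends to an LS, and *blocked* if no entry can be added to it.

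Kumar, Russell and Sundaram [10] studied how to add as many entries as possible to a given PLS. In their application the PLS records the connections already made in an optical router, and an empty cell is wasted capacity. They identify two thresholds. The smallest non-completable PLS has $n$ entries, and the smallest blocked PLS has $\lceil n^2/2\rceil$.

We ask what happens between these thresholds. How much capacity can $m$ badly chosen connections destroy, and how many of them must be taken down to recover all of it?

**Definition 1** *The* defect *$D(L)$ of a PLS $L$ is the least number of empty cells in an extension of $L$. The* erasure number *$E(L)$ is the least number of entries whose removal makes $L$ completable. Their maxima over PLSs of order $n$ with at most $m$ entries are $D(n,m)$ and $E(n,m)$.*

The extremal examples in [10] for the two thresholds belong to one family. Let $s+t\le n$. Place an LS of order $s$ on the first $s$ rows, columns and colors. In the next $t$ rows, fill the last $n-s$ columns with $t$ rows of an LS on the last $n-s$ colors. Call the result $L_{s,t}$ (see Figure 1). Then $L_{1,1}$ is a smallest non-completable PLS, and $L_{\lfloor n/2\rfloor,\lceil n/2\rceil}$ is a smallest blocked one.

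$$
\begin{array}{|c|c|c|c|c|c|}
\hline 1&2&\ &\ &\ &\ \\
\hline 2&1&&&&\\
\hline &&3&4&5&6\\
\hline &&4&3&6&5\\
\hline \ &&&&&\\
\hline \ &&&&&\\
\hline
\end{array}
$$

Figure 1: $L_{2,2}$ for $n=6$. Every extension has at least 8 empty cells.

**Definition 2** *Let $N(s,t)=s^2+t(n-2s)$ and*
$$\varphi(n,m)=\max_{s,t}\ \min\{st,\ m-N(s,t)\},$$
*where $s,t$ range over the non-negative integers with $s+t\le n$.*

Subsets of the squares $L_{s,t}$ show that $D(n,m)\ge2\varphi(n,m)$.

### 1.2 Results

Our main result (Theorem 12) is that no sparse PLS is worse. There is an absolute constant $\varepsilon>0$ such that
$$E(n,m)=\varphi(n,m)\quad\text{and}\quad D(n,m)=2\varphi(n,m)\qquad\text{for all } m\le\varepsilon n^2 .$$

For example, let $n$ be large, $k\ge1$ and $k^2-k\le n$. Then a PLS with fewer than $n+k^2-k$ entries can be made completable by erasing fewer than $k$ of them, and this is sharp. The case $k=1$ is the Evans conjecture. The theorem also gives $D(n,m)=\Theta(m^{3/2}/n)$ throughout $2n\le m\le n^2/2$.

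Our second result (Theorem 17) concerns the upper threshold. If a PLS has $n^2/2-j$ entries, with $j>0$, then the bound on blocked PLSs guarantees $j$ more. We show that $3j-O(j^2/n^2)$ more can be added, and that $D(n,m)=2\varphi(n,m)$ holds again when $j\le\varepsilon n$.

## 2 Previous Work

Smetaniuk [12] and Andersen and Hilton [2] proved that every PLS with fewer than $n$ entries is completable. The latter paper also describes the non-completable PLSs with exactly $n$ entries. Horák and Rosa [9] proved that a PLS with fewer than $n^2/2$ entries is not blocked. The approximation algorithms of [10], and their successors such as [6, 8], compare an extension with the optimum. They do not say how large the optimum must be.

A PLS of large order with quadratically many entries is completable if no row, column or color is used too often [1, 3, 4, 5]. The closest work without such a hypothesis is that of Nenadov, Sudakov and Wagner [11]. They embed any PLS of large order with $m\le\varepsilon n^2$ entries in an LS of order $n+O(\sqrt m)$. This gives $D(n,m)=O(n\sqrt m)$, and they record the corresponding bound for block designs. Smetaniuk's theorem and Lemma 1 below give the better bound $2(m-n+1)$ for $m\ge n$. We know of no earlier bound of smaller order.

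We take from [11] the plan of filling the overloaded rows, columns and colors first and then applying a decomposition theorem. Their lower bound for designs is the analogue of $L_{s,1}$. What is new here is the exact count of the erasures that this plan requires.

Theorem 17 resembles Győri's theorem [7] that an $n$-vertex graph with $n^2/4+k$ edges has $k-O(k^2/n^2)$ edge-disjoint triangles. Our graphs have too few edges for that theorem to apply, but we use the standard approach to such results, through stability and a maximum cut.

Section 3 sets up notation and proves the lower bound. Section 4 treats sparse PLSs, and Section 5 treats PLSs that are almost half full. Section 6 states a conjecture for the range between.

## 3 Preliminaries

### 3.1 Definitions and Notations

Rows, columns and colors are all called *lines*. They form three *classes* $R,C,S$, which play symmetric roles. A *pair* consists of two lines from different classes, and an *entry* consists of one line from each class. A PLS is a set of entries no two of which share a pair.

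A pair is *used* if it lies in an entry, and *free* otherwise. The two lines of a free pair are *partners*. The *degree* $\deg_L v$ of a line $v$ is the number of entries of $L$ through it. Thus $v$ has $n-\deg_Lv$ partners in each of the other two classes.

The *leave* of $L$ is the tripartite graph of free pairs. Extending $L$ amounts to packing edge-disjoint triangles into its leave. As in [10], $L^\perp$ denotes a largest set of entries that can be added to $L$, so $D(L)=n^2-|L|-|L^\perp|$.

### 3.2 Some Combinatorial Lemmas

**Lemma 1** *For PLSs $L,L'$ of order $n$,*
$$E(L)\le E(L')+|L\setminus L'|,\qquad D(L)\le D(L')+2|L\setminus L'|.$$
*In particular, $D(L)\le 2E(L)$.*

**Proof:** The first inequality is immediate. For the second, take a largest extension of $L'$ and insert the missing entries of $L$ one at a time. Each displaces at most three entries, none of which belongs to $L$. For the last claim, let $L'$ be an LS with $|L\setminus L'|=E(L)$. □

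**Lemma 2** *If $s+t\le n$ and $0\le k\le st$, then some PLS with $N(s,t)+k$ entries has defect at least $2k$. Hence $D(n,m)\ge2\varphi(n,m)$.*

**Proof:** The square $L_{s,t}$ has $N(s,t)+st$ entries. Consider any extension of it. The $st$ empty cells of the $t$ long rows admit no color, so they stay empty. Each of the first $s$ colors therefore occurs at most $n-t$ times, and at most $n-t-s$ times in the last $n-s$ columns. So the number of empty cells in these columns is at least
$$n(n-s)-s(n-t-s)-(n-s)^2=st.$$
Thus $D(L_{s,t})\ge2st$. Now delete $st-k$ entries and apply Lemma 1. □

**Lemma 3**

*(a) If $t\ge0$ is an integer and $tn\le m\le n^2/4$, then $\varphi(n,m)\ge t\lfloor\sqrt{m-tn}\rfloor$.*

*(b) If $m=(3x^2-2x^3)n^2$ with $0\le x\le\frac12$, then $\lfloor xn\rfloor\lfloor 2x^2n\rfloor\le\varphi(n,m)\le2x^3n^2$.*

*(c) If $16\le n\le m\le 2n$, then $\varphi(n,m)$ is the largest $k$ with $n+k^2-k\le m$.*

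**Proof:** We have $\varphi\ge st$ whenever $s+t\le n$ and $s^2+t(n-s)\le m$. This gives (a) and the lower bound in (b).

For the upper bound, let $k=\varphi>0$ be attained at $(s,t)$. Since $k\le st\le n^2/4$, we may write $k=2y^3n^2$ with $y\le\frac12$. If $s\le n/2$, the AM–GM inequality gives
$$N(s,t)\ge s^2+kn/s-2k\ge(3y^2-4y^3)n^2.$$
If $s>n/2$, then $N(s,t)\ge N(s,n-s)\ge n^2/4\ge(3y^2-4y^3)n^2$. In both cases $m\ge N(s,t)+k\ge(3y^2-2y^3)n^2$, so $y\le x$.

In (c), the stated value is the optimum for $t=1$. If $t\ge2$ then $N(s,t)\ge2n-4$. Such a choice gives at most 4, and it gives a positive value only if $m>2n-4\ge n+12$, when $t=1$ already gives 4. □

Besides Smetaniuk's theorem, we need one deep result. It is a case of [3, Theorem 1.2], which relies on [5].

**Theorem 4 (Barber, Kühn, Lo, Osthus and Taylor)** *Let $n$ be sufficiently large, and let $G$ be a tripartite graph with classes of size $n$. Suppose that every vertex has equally many neighbors in the other two classes, and at least $0.98n$ in each. Then the edges of $G$ can be partitioned into triangles.*

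## 4 Sparse PLSs

In Sections 4.1–4.3, $L$ runs through a sequence of PLSs whose sizes $m=|L|$ satisfy $n\le m=o(n^2)$. In particular $n\to\infty$. Asymptotic notation refers to this sequence, and inequalities are asserted for all sufficiently late terms. Our aim is to show that $E(L)\le\varphi(n,m)$.

### 4.1 A Procedure Based on Matching

We designate $h=o(n)$ lines as *heavy* and call the others *light*. The choice is made later, always so that light lines have degree at most $n/120$ in $L$. An entry is *light* if its three lines are light. Let $\ell$ be the number of light entries of $L$, and let $\pi$ be the number of pairs of heavy lines.

FILL:

1. While two heavy lines $u,v$ form a free pair, choose an *admissible* line $z$ in the third class. This is a light line such that the entries containing $uz$ and $vz$, if they exist, have only one heavy line each. Erase those entries and add $uvz$. Call the final result $L_0$.

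2. Add to $L_0$ as many entries as possible, each containing a heavy line. Call the result $L_1$.

In step 1, all but at most $3h$ lines of the third class are admissible. This step never frees a pair of heavy lines, and it never lowers the degree of a heavy line. Hence $|L\setminus L_1|\le2\pi$. The light entries of $L_1$ are those of $L$. Since two lines share at most one entry, the degree of a light line grows by at most $h$.

For a heavy line $v$, put
$$e_v=n-\deg_{L_0}v,\qquad k_v=n-\deg_{L_1}v .$$
Let $p_v$ count the entries of $L_0$ whose only heavy line is $v$. These all belong to $L$. If $h_v$ is the number of heavy lines outside the class of $v$, then
$$m\ge\ell+\sum_v p_v,\qquad p_v\ge n-e_v-h_v. \tag{1}$$

A *block* $(A,B)$ consists of two sets of light lines, from two different classes, such that every pair in $A\times B$ is used in $L_1$. A heavy line of the third class accounts for at most $\min\{|A|,|B|\}$ of these pairs. Therefore
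$$\text{at least } |A|(|B|-h)\text{ pairs of a block }(A,B)\text{ are used by light entries,} \tag{2}$$
and the same holds with $A$ and $B$ exchanged.

**Lemma 5** *Let $v$ be heavy. The partners of $v$ in $L_1$ form a block, and $k_v\le\sqrt\ell+h$. Moreover, the two classes not containing $v$ have a block $(A_v,B_v)$, none of whose pairs is used by an entry through $v$, such that*
$$|A_v|+|B_v|=e_v+k_v,\qquad |A_v|,|B_v|\ge k_v .$$

**Proof:** The partners of $v$ in $L_0$ are light. The first claim therefore follows from the maximality in step 2, and (2) gives $k_v(k_v-h)\le\ell$.

Form a bipartite graph on the $2e_v$ partners of $v$ in $L_0$. Its edges are the pairs not used by any entry of $L_1$ that avoids $v$. The entries of $L_1\setminus L_0$ through $v$ give a matching of size $e_v-k_v$, and by step 2 this matching is maximum. By König's theorem there is an independent set $A_v\cup B_v$ of size $e_v+k_v$. Each side has size at most $e_v$, and hence at least $k_v$. □

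**Lemma 6** *Let $L'$ be a PLS in which no two heavy lines form a free pair, heavy lines have degree at least $n/2$, and light lines have degree at most $n/100$. Then*
$$E(L')\le\sum_{v\text{ heavy}}(n-\deg_{L'}v).$$

**Proof:** Suppose that a heavy line $v$, say a row, has partners $c\in C$ and $z\in S$. Both are light. Choose an entry $vc'z'$ such that $c',z'$ are light and $cz'$, $c'z$ are free, and replace it by $vcz'$ and $vc'z$. Light lines keep degree at most $n/100+h$, so at most $h+2(n/100+h)<n/2$ entries through $v$ are unsuitable.

This move erases one entry, raises the degree of $v$ by one, and affects no other heavy line. Repeat it until all heavy lines have degree $n$. It remains to show that the resulting PLS is completable.

Select at most $2h$ light lines so that the heavy and selected lines together meet the three classes equally. Fill the selected lines in turn, as follows. All light lines keep degree at most $n/100+3h$, and all partners of a selected line are light. The free pairs among these partners thus form a balanced bipartite graph in which every vertex is adjacent to more than half of the other side. A perfect matching in this graph fills the line.

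Finally, delete the heavy and selected lines, which are now isolated, from the leave. Theorem 4 applies to what remains. □

By Lemma 5, $k_v=o(n)$, so Lemma 6 applies to $L_1$. With Lemma 1 it gives
$$E(L)\le|L\setminus L_1|+\sum_vk_v\le 2\pi+\sum_vk_v. \tag{3}$$

From now on we fix
$$\eta=\tfrac1{400},\qquad\gamma=\tfrac{\eta}{2},\qquad\alpha=\tfrac1{160},\qquad\beta=\tfrac{\alpha\gamma}{12000}.$$

### 4.2 PLSs with About $n$ Entries

**Lemma 7** *If $m\le(1+\eta)n$, then $E(L)\le\varphi(n,m)$.*

**Proof:** Suppose first that some line $v$ has degree at least $(1-2\eta)n$. Every other line has degree at most $3\eta n+1\le n/120$, so we may let $v$ be the only heavy line. Then $L_0=L$ and $E(L)\le k_v$. We may assume $k_v\ge1$. Expanding $(|A_v|-k_v)(|B_v|-k_v)\ge0$ gives $|A_v||B_v|\ge k_ve_v$. Every pair of this block is used by a light entry, so
$$m\ge n-e_v+k_ve_v\ge n+k_v^2-k_v .$$
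Lemma 3(c) gives $k_v\le\varphi(n,m)$.

Otherwise, let the heavy lines be those of degree at least $\gamma n$, so that $h=O(1)$. Call a pair of heavy lines *tight* if their degrees in $L$ sum to at least $(1-\eta/4)n$. Each line of a tight pair has degree at least $7\eta n/4$. Two different tight pairs would therefore contain three lines of total degree at least $(1+3\eta/2)n>m+3$. This is impossible, so at most one pair is tight.

Step 1 changes degrees by $O(1)$. For a pair that is not tight, we can choose an admissible $z$ that is a partner of both lines. For the tight pair, we can choose one that is a partner of at least one line. With these choices $|L\setminus L_1|\le1$.

Every heavy $v$ has $e_v\ge2\eta n-O(1)$. If $k_v\ge1$, then $A_v$ and $B_v$ are non-empty and one of them has size at least $\eta n-O(1)$. A line of the other has at least this degree in $L_1$, whereas light lines have degree at most $\gamma n+O(1)$. So all $k_v$ vanish, and (3) gives $E(L)\le1\le\varphi(n,m)$. □

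### 4.3 PLSs with More Entries

Now let $m>(1+\eta)n$, and put $k=E(L)$. In Lemmas 8–10 we assume, for a contradiction, that $k>\varphi(n,m)$.

Write $q=\sqrt m$ and $\sigma=\sqrt\ell\le q$. Let the heavy lines be those of degree at least $\gamma n$. Then
$$h\le\frac{3q^2}{\gamma n}=o(q),\qquad q=o(n).$$

Call a heavy line $v$ *strong* if $k_v\ge\beta q$, and *weak* otherwise. Let there be $\tau$ strong lines and $w$ weak lines. For strong $v$, (2) gives $|A_v|,|B_v|\le q/\beta+h$, so $e_v=O(q)$. By (1),
$$p_v\ge n-O(q)\ \text{ for strong }v,\qquad p_v\ge\gamma n-h\ \text{ for weak }v. \tag{4}$$

We first show that most strong lines have $k_v$ close to the largest possible value.

**Lemma 8** *We have $\sigma\ge\alpha q/3$ and $\tau\ge\alpha q^2/(2n)$. At least $3\tau/4$ strong lines have $k_v\ge0.99\sigma$.*

**Proof:** Put $Q=q^3/n$. The integer $t=\max\{1,\lfloor m/2n\rfloor\}$ satisfies $t\ge m/4n$ and $m-tn\ge\eta m/2$. So Lemma 3(a) gives $k>\alpha Q$.

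In (3) we have $2\pi\le h^2=o(Q)$, and the weak lines contribute at most $\beta qh\le\alpha Q/4000$. Hence
$$\sum_{v\text{ strong}}k_v\ge0.9996\,k. \tag{5}$$
Since $k_v\le\sigma+h$, it follows that $\tau\sigma\ge\alpha Q/2$. By (1) and (4),
$$m\ge\sigma^2+\tau n-o(q^2). \tag{6}$$
Thus $\tau\le(1+o(1))q^2/n$. Together with $\sigma\le q$, this gives the first two claims.

Now (6) shows that $m-\tau n\ge(1-o(1))\sigma^2$, so Lemma 3(a) gives $k\ge(1-o(1))\tau\sigma$. By (5), the average of $k_v$ over strong lines is at least $0.999\sigma$. No $k_v$ exceeds $(1+o(1))\sigma$, so at most a fraction $0.1+o(1)$ of them lie below $0.99\sigma$. □

By symmetry, we may assume that at least $\tau/4$ strong rows have $k_v\ge0.99\sigma$. Call these the *top* rows. Let $T$ be the set of all strong rows, and put
$$t=|T|,\qquad b=\tau-t,\qquad s=\max_{v\in T}k_v,\qquad K=\sum_{v\in T}k_v\le st .$$
Note that $0.99\sigma\le s\le\sigma+h$.

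The next two lemmas bound $k$ from above and $m$ from below, with no error term for the rows of $T$. The first improves on (3) by making one erasure serve two lines of different classes.

**Lemma 9** $k\le K+0.97\sigma b+2\beta qw$.

**Proof:** Assign each strong column or color $v'$ with $k_{v'}\ge0.9\sigma$ to a top row $v$. Since $b\le3\tau/4$, we can do this with at most three lines assigned to each row.

Starting from $L_1$, make $\lceil0.04\sigma\rceil$ *exchanges* for each assigned line $v'$. If $v'$ is a column, an exchange takes a light entry $rcz$ in which $c,z$ are partners of $v$ and $r,z$ are partners of $v'$. It replaces this entry by $vcz$ and $rv'z$. If $v'$ is a color, we require $r,c$ to be partners of $v'$, and the new entries are $vcz$ and $rcv'$.

We check that a suitable entry always exists. The partner sets of heavy lines only shrink, and $v$ and $v'$ each keep at least $0.85\sigma$ partners in each of their other two classes. By Lemma 5 and (2), each of the two conditions on $rcz$ is met by at least $0.85\sigma(0.85\sigma-h)\ge0.7\sigma^2$ of the $\sigma^2$ light entries of $L$. At least $0.4\sigma^2$ of them meet both, and at most $h\sigma=o(\sigma^2)$ have been erased.

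Apply Lemmas 6 and 1 to the resulting PLS. Each exchange erases one entry and raises two heavy degrees, so it improves the bound (3) by one. The net contribution of a strong line outside $T$ is therefore at most $0.96\sigma+h$. Every pair of heavy lines has a member outside $T$, so $\pi\le h(b+w)$. Hence
$$k\le K+(0.96\sigma+3h)b+(\beta q+2h)w,$$
and the lemma follows since $h=o(q)$. □

**Lemma 10** *There is an integer constant $\kappa>0$ such that*
$$m\ge N(s,t)+K+(n-\kappa s)b+\gamma nw/2 .$$

**Proof:** Take a row of $T$ with $k_v=s$, and choose sets $A$ of $s$ columns and $B$ of $s$ colors inside its block $(A_v,B_v)$. Let
$$\Delta=\max_{v\in T}\big(|A_v\setminus A|+|B_v\setminus B|\big).$$

The entries through a row $v\in T$ use a matching of pairs in $A\times B$, and this matching avoids $A_v\times B_v$. So its size is at most
$$|A\setminus A_v|+|B\setminus B_v|\le2s-|A_v|-|B_v|+\Delta=2s-e_v-k_v+\Delta .$$
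A weak row uses at most $s$ pairs of $A\times B$. The number of pairs of $A\times B$ used by light entries is therefore at least
$$s^2-\sum_{v\in T}(2s-e_v-k_v)-t\Delta-sw .$$

We recover the term $t\Delta$ outside $A\times B$. Let $v$ attain $\Delta$, and suppose that $|A_v\setminus A|\ge\Delta/2$; the other case is symmetric. The block $(A_v\setminus A,B_v)$ shares no pair with $(A,B)$. By (2), light entries use at least $\frac\Delta2(\beta q-h)\ge t\Delta$ of its pairs. Different column–color pairs lie in different entries, so
$$\ell\ge s^2-\sum_{v\in T}(2s-e_v-k_v)-sw .$$

By (1), $p_v\ge n-e_v-(b+w)$ for $v\in T$. When we add these inequalities, the terms $e_v$ cancel:
$$\ell+\sum_{v\in T}p_v\ge N(s,t)+K-sw-t(b+w).$$
Now add the bounds (4) for the heavy lines outside $T$. The lemma follows from (1), since $s=\Theta(q)$, $t=o(q)$ and $q=o(n)$. □

It remains to absorb the lines outside $T$ by adjusting $s$ and $t$.

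**Lemma 11** *If $m>(1+\eta)n$, then $E(L)\le\varphi(n,m)$.*

**Proof:** Suppose not, and keep the notation above. Put
$$i=\lceil2\beta qw/\tau\rceil,\qquad s'=s-\kappa b+i .$$
By Lemma 8, $w\le h\le6\tau/(\alpha\gamma)$, so $i\le q/1000+1$. Also $\kappa b\le\kappa\tau=o(\sigma)$. Thus $s'\ge0$ and $s'+\tau\le n$. By Lemma 9,
$$s'\tau\ge st+(s-\kappa\tau)b+2\beta qw\ge k .$$

Next, $N(s,\tau)=N(s,t)+(n-2s)b$. Lowering the first argument by $\kappa b$ lowers $N$ by $\kappa b(2s-\kappa b-2\tau)\ge\kappa bs$. Raising it afterwards by $i$ raises $N$ by at most
$$i(2s+i)\le3qi\le3q\Big(\frac{2\beta q}{\tau}+1\Big)w\le\Big(\frac{\gamma n}{1000}+3q\Big)w .$$
Lemmas 9 and 10 now give
$$N(s',\tau)+k\le N(s,t)+K+(n-\kappa s-2s+0.97\sigma)b+\Big(\frac{\gamma n}{1000}+O(q)\Big)w\le m .$$
So the choice $(s',\tau)$ in Definition 2 shows that $\varphi(n,m)\ge k$, a contradiction. □

### 4.4 The Exact Value

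Suppose that there were PLSs with $E(L)>\varphi(n,|L|)$ and with $|L|/n^2$ arbitrarily small. By Smetaniuk's theorem they would have $|L|\ge n$, and a sequence of them would contradict Lemma 7 or Lemma 11. Since $\varphi$ is non-decreasing in $m$, we conclude that $E(n,m)\le\varphi(n,m)$ whenever $m/n^2$ is small enough. Lemmas 1 and 2 give $2\varphi(n,m)\le D(n,m)\le2E(n,m)$. We have obtained our main theorem.

**Theorem 12** *There is an absolute constant $\varepsilon>0$ such that, for all $n$ and all $m\le\varepsilon n^2$,*
$$E(n,m)=\varphi(n,m)\qquad\text{and}\qquad D(n,m)=2\varphi(n,m).$$

**Corollary 13** *If $m/n\to\infty$ and $m=o(n^2)$, then*
$$D(n,m)=\Big(\frac4{3\sqrt3}+o(1)\Big)\frac{m^{3/2}}n.$$
*For all $2n\le m\le n^2/2$, both $D(n,m)$ and $E(n,m)$ are $\Theta(m^{3/2}/n)$.*

**Proof:** The first claim follows from Lemma 3(b), where $xn=(1+o(1))\sqrt{m/3}$. For the lower bound in the second, take $s=\lfloor\sqrt{m/2}\rfloor$ and $t=\lfloor m/2n\rfloor$. If $m\le\varepsilon n^2$, the upper bound follows from Lemma 3(b), since $2x^2n^2\le m$. Otherwise the trivial bound $n^2$ is $O(m^{3/2}/n)$. □

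## 5 PLSs That Are Almost Half Full

In Lemmas 14–16, $L$ runs through a sequence of PLSs with
$$|L|=n^2/2-j,\qquad 0<j=o(n^2),\qquad \nu:=|L^\perp|\le6j .$$
Since $j\ge\frac12$, again $n\to\infty$.

### 5.1 Splitting the Lines

A *split* divides each class into two parts: $R_1,R_2$; $C_1,C_2$; and $S_1,S_2$. A pair is *inner* if its lines lie in parts with the same index, and *crossing* otherwise. Let $I$ count the free inner pairs and $M$ the used crossing pairs. Pairs of these two kinds are *bad*, and we put $W=I+M$. We fix a split that minimizes $I$.

**Lemma 14** *All six parts have size $n/2+o(n)$, and $W=o(n^2)$.*

**Proof:** Let $Z$ be the leave of a largest extension of $L$. It is triangle-free and differs from the leave of $L$ in $3\nu=o(n^2)$ edges. It has $D=D(L)=n^2/2+o(n^2)$ edges between any two classes.

Let $d(v)$ be the number of neighbors of $v$ in each of the other classes, so $\sum_vd(v)=3D$. Every edge $uv$ has $d(u)+d(v)\le n$. Summing over edges gives $2\sum_vd(v)^2\le3Dn$, and hence
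$$\sum_v\big(d(v)-n/2\big)^2\le\tfrac{3n}2\big(n^2/2-D\big)=o(n^3).$$
So all but $o(n)$ lines have $d(v)=n/2+o(n)$.

We construct an auxiliary split with parts of size $n/2+o(n)$. Take a row $r$ and an adjacent column $c$, both with $d=n/2+o(n)$. Let $C_2'$ and $S_2'$ be the neighborhoods of $r$, and let $R_1'$ be the set of rows adjacent to $c$. Let $C_1',S_1',R_2'$ be their complements. Call two parts *joined* if all but $o(n^2)$ pairs between them are edges of $Z$.

There are no edges between $C_2'$ and $S_2'$, so $C_2'$ is joined to $S_1'$. The colors adjacent to $c$ make up almost all of $S_1'$ and have no neighbors in $R_1'$, so $S_1'$ is joined to $R_2'$.

Now let $X,Y,U,X'$ be consecutive in the cyclic sequence $C_2',S_1',R_2',C_1',S_2',R_1'$, and suppose that $Y$ is joined to $X$ and to $U$. Some line of $Y$ is adjacent to almost all of $X\cup U$, so there are $o(n^2)$ edges between $U$ and $X$. As $X'$ is the complement of $X$ in its class, $U$ is joined to $X'$. Thus any two consecutive parts are joined. This accounts for all but $o(n^2)$ edges, so the auxiliary split has $o(n^2)$ bad pairs.

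Our fixed split therefore has $I=o(n^2)$. Given two joined parts, it must then assign index 1 to almost all of one and index 2 to almost all of the other. So, up to exchanging the indices, it differs from the auxiliary split in $o(n)$ lines. □

Write $|R_1|,|C_1|,|S_1|$ as $n/2+y_1$, $n/2+y_2$, $n/2+y_3$.

**Lemma 15** *The numbers $y_1,y_2,y_3$ differ from one another by at most $W/n$, and*
$$I-M=3j+2(y_1y_2+y_1y_3+y_2y_3)\ge3j-W^2/n^2 .$$

**Proof:** Every row has equally many partners in $C$ and in $S$, so it lies in at least $|y_2-y_3|$ bad pairs. Thus $n|y_2-y_3|\le W$, and the other differences are bounded in the same way.

There are $3n^2/2-2\sum_{a<b}y_ay_b$ crossing pairs and $3n^2/2+3j$ free pairs. The second count minus the first is $I-M$. Finally, $2\sum_{a<b}y_ay_b\ge-\frac13\sum_{a<b}(y_a-y_b)^2$. □

### 5.2 Extending Along Inner Pairs

Call a line *exceptional* if it lies in at least $n/100$ bad pairs, and *ordinary* otherwise. The number $h$ of exceptional lines is at most $200W/n=o(n)$.

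**Lemma 16** $\nu\ge I-0.7M-2h^2$.

**Proof:** We add entries that contain exactly one inner pair each. It suffices to cover all but $0.7M+2h^2$ of the free inner pairs.

We first treat the exceptional lines in turn, adding entries whose other two lines are ordinary. Consider an exceptional line $v$, say in $R_1$. Let it have $a_1,a_2,b_1,b_2$ partners in $C_1,C_2,S_1,S_2$ respectively. Then $a_1+a_2=b_1+b_2$, and the minimality of $I$ gives $a_1+b_1\le a_2+b_2$. Hence $a_1\le b_2$ and $b_1\le a_2$. We describe how to handle the $a_1$ free pairs between $v$ and $C_1$. Those between $v$ and $S_1$ are handled in the same way.

If $b_2<n/8$, abandon these $a_1<n/8$ pairs. Charge them to the used crossing pairs between $v$ and $S_2$, of which there are at least $(3/8-o(1))n$. A crossing pair is charged at most once from each end, so at most $0.7M$ pairs are abandoned in all.

If $b_2\ge n/8$, let $A$ and $B$ be the sets of ordinary partners of $v$ in $C_1$ and $S_2$. Consider the graph of currently free pairs between $A$ and $B$. Each vertex has at most $n/100+h$ non-neighbors on the other side. So an independent set meeting both sides has at most $2(n/100+h)<|B|$ vertices. By König's theorem there is a matching of size $\min\{|A|,|B|\}\ge a_1-h$, and we add the corresponding entries through $v$. Over all exceptional lines, this case leaves at most $2h^2$ pairs uncovered.

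We then cover the free inner pairs of ordinary lines greedily. For such a pair, say $rc\in R_1\times C_1$, choose an ordinary common partner $z\in S_2$ that has so far been chosen fewer than $n/100$ times, and add $rcz$. An ordinary line started with fewer than $n/100$ bad pairs, gained at most $h$ entries in the first phase, and is chosen at most $n/100+1$ times. So each of $r$ and $c$ rules out at most $n/50+h+1$ colors of $S_2$. At most $h+100I/n=o(n)$ further colors are exceptional or have been chosen too often. A suitable $z$ therefore exists. □

Since $W^2/n^2=o(W)$, Lemmas 15 and 16 give
$$\nu\ge0.85(I-M)+0.15W-2h^2\ge(0.15-o(1))W .$$
Thus $W=O(j)$, and the same two lemmas give
$$\nu\ge I-M-2h^2\ge3j-O(j^2/n^2). \tag{7}$$
If $j=o(n)$, then $W=o(n)$. In that case $h=0$, and $y_1=y_2=y_3$ because their differences are integers. So
$$\nu\ge3j+6y_1^2, \tag{8}$$
where $|y_1|\ge\frac12$ if $n$ is odd.

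**Theorem 17** *There are absolute constants $c_0,\varepsilon>0$ such that every PLS $L$ of order $n$ with $m=n^2/2-j$ entries, $j>0$, satisfies*
$$|L^\perp|\ge3j-c_0\,j^2/n^2 .$$
*If $j\le\varepsilon n$, then $|L^\perp|\ge3j$ for even $n$ and $|L^\perp|\ge3j+\frac32$ for odd $n$, and $D(n,m)=2\varphi(n,m)$.*

**Proof:** A counterexample to any of the bounds on $|L^\perp|$ has $|L^\perp|<3j+\frac32\le6j$. A counterexample to the first also has $j<3n^2/c_0$. A sequence of counterexamples with $c_0\to\infty$ would thus contradict (7), and one with $\varepsilon\to0$ would contradict (8).

For the last claim, note that adding entries never lowers the defect, and that no PLS with fewer than $n^2/2$ entries is blocked. So $D(n,m)$ is attained by a PLS with exactly $m$ entries. Take $s=\lfloor n/2\rfloor$ and $t=\lceil n/2\rceil$. Then $N(s,t)$ is $n^2/4$ for even $n$ and $(n^2+3)/4$ for odd $n$, and $m-N(s,t)\le st$. The bounds on $|L^\perp|$ give $D(n,m)\le2(m-N(s,t))\le2\varphi(n,m)$. Lemma 2 gives the reverse inequality. □

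The error term in Theorem 17 has the right order. Let $j/n\to\infty$ and $j=o(n^2)$, and define $x$ as in Lemma 3(b). Then $x=\frac12-u/n$ with $u=(\frac23+o(1))j/n$. For $s=\lceil xn\rceil$ and $t=\lceil2x^2n\rceil$ we have $N(s,t)+st\ge m$ and $N(s,t)=n^2/4-(3+o(1))u^2$. Lemma 2, with $k=m-N(s,t)$, gives a PLS with $m$ entries and
$$|L^\perp|\le3j-\big(\tfrac83-o(1)\big)j^2/n^2 .$$

## 6 Further Work

In the middle of the range we have determined $D(n,m)$ only up to a constant factor. We expect subsets of the squares $L_{s,t}$ to be extremal there too.

**Conjecture 1** *For all sufficiently large $n$ and all $m<n^2/2$, $D(n,m)=2\varphi(n,m)$.*

By Lemma 3(b), it would follow that for large $n$ and $0\le x\le\frac12$, every PLS with $(3x^2-2x^3)n^2$ entries has an extension with at most $4x^3n^2$ empty cells.
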